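\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_q}

\title{On the Limits of Best Arm Retention in\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best Arm Retention (BAR) asks a learner to keep $m$ of $n$ arms without losing the best one. Chen, He and Zhang showed that the task gets much cheaper as the discarded fraction $p=(n-m)/n$ decreases: the sample complexity carries a factor $p$ under the PAC criterion and a factor $p^3$ under the expected-gap criterion. We determine how far these savings extend when an action also affects the next state. The learner must keep $m$ of $n$ actions in each state of a Markov decision process with $S\geq\mathrm{poly}(n)$ states, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$.
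\begin{itemize}
\item The sample complexity of $(\eps,\delta)$-BAR is $\widetilde\Theta\big(Sn(p+\gamma^2H^3)/\eps^2\big)$ for small $\eps$ and $\delta/p$. For $\gamma\geq 1/2$, the saving disappears.
\item The sample complexity of reaching a small expected gap $r$ is $\widetilde\Theta\big(Sn(p+\gamma^2H^3)\min\{1,pH\}^2/r^2\big)$. When $H\geq n$, discarding one action per state is as hard as learning a near-optimal policy, up to a logarithmic factor.
\item The main construction is a process of polynomial size, built from checksums over a finite field. Whichever actions are discarded from it, the loss accumulates over the horizon.
\end{itemize}
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In a stochastic multi-armed bandit, a learner samples $n$ unknown reward distributions, called arms, and the basic exploration task is to find the arm with the largest mean. A Markov decision process (MDP) is the standard extension of this model. It has $S$ states with $n$ actions each, and an action produces a next state as well as a reward. Future rewards are discounted by a factor $\gamma\in[0,1)$, and $H=1/(1-\gamma)$ is the effective horizon. At $\gamma=0$, an MDP is a collection of $S$ unrelated bandits.

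Sometimes the learner only needs to shorten its list of options. In \emph{Best Arm Retention} (BAR), it keeps $m<n$ arms and is judged by the gap between the best arm and the best arm it kept. Write
\[
p=\frac{n-m}{n}
\]
for the discarded fraction. Chen, He and Zhang~\cite{CHZ25} studied two criteria. In $(\eps,\delta)$-BAR, the gap must be below $\eps$ with probability $1-\delta$. In $r$-BAR, its expectation must be at most $r$. They proved that the sample complexities are, respectively,
\begin{equation}\label{eq:bandit}
\Theta\left(\frac{np}{\eps^2}\log\frac p\delta\right)
\qquad\text{and}\qquad
\Theta\left(\frac{np^3}{r^2}\right).
\end{equation}
Under the second criterion, discarding one arm is about $n^3$ times cheaper than discarding all but one.

These rates are tight for bandits, so we ask whether their scope can be improved. Consider a learner that can sample any state-action pair of an MDP and must keep $m$ actions in every state. Its gap is the resulting decrease in optimal value (see Section~\ref{sec:def}). The case $m=1$ is policy learning, which takes $\widetilde\Theta(SnH^3/\eps^2)$ samples. One might expect from~\eqref{eq:bandit} that retention costs $p$ or $p^3$ times as much. We show that this is false, and we find the correct rates for every discount factor.

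Throughout, $c>0$ is a sufficiently small universal constant and $D=\lceil\log_2(1/p)\rceil$.

\begin{theorem}\label{thm:pac}
Let $S\geq 40n^2$, $\delta\leq cp$ and $\eps\leq cp$. The sample complexity of $(\eps,\delta)$-BAR in MDPs is
\[
\Omega\left(\frac{Sn}{\eps^2}\Big(p+\frac{\gamma^2H^3}{D^2}\Big)\log\frac p\delta\right)
\qquad\text{and}\qquad
O\left(\frac{Sn}{\eps^2}\big(p+\gamma^2H^3\big)\log\frac{SnH}{\eps\delta}\right).
\]
If $\gamma\geq1/2$, then $D$ can be replaced by $1$, and both bounds hold for all $\eps\leq cH$.
\end{theorem}

For $\gamma\geq1/2$ and $\delta\leq(\eps/(SnH))^2$, the two bounds agree up to a constant and do not depend on $m$. Under the expected-gap criterion, part of the saving survives as long as the horizon is short.

\begin{theorem}\label{thm:r}
Let $S\geq20(2n)^8$ and $r\leq cp^2$. The sample complexity of $r$-BAR in MDPs is
\[
\widetilde\Theta\left(\frac{Sn}{r^2}\big(p+\gamma^2H^3\big)\min\{1,pH\}^2\right).
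\]
The upper bound hides a factor $O(\log(SnH/r))$, and the lower bound hides a factor $\Omega(D^{-2})$. If $\gamma\geq1/2$, then the lower bound hides only a constant, and both bounds hold for all $r\leq cH\min\{1,pH\}$.
\end{theorem}

The last range is the largest possible up to a constant, since no samples are needed when $r\geq2H\min\{1,pH\}$. Relative to the case $m=1$, and ignoring logarithms, the cost of $r$-BAR has four regimes:
\[
\begin{array}{c|c|c|c|c}
\text{regime}&\gamma\lesssim\sqrt p&\sqrt p\lesssim\gamma\leq1/2&2\leq H\lesssim1/p&H\gtrsim1/p\\ \hline
\text{relative cost}&p^3&\gamma^2p^2&(pH)^2&1
\end{array}
\]
The cubic law in~\eqref{eq:bandit} therefore extends up to $\gamma\approx\sqrt p$ and no further. Since $p\geq1/n$, the last regime gives the following.

\begin{corollary}
If $H\geq n$, $S\geq20(2n)^8$ and $r\leq cH$, then the sample complexity of $r$-BAR is $\widetilde\Theta(SnH^3/r^2)$ for every $m\in\{1,\dots,n-1\}$.
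\end{corollary}

The main difficulty is the factor $pH$ in the lower bound. We need a long sequence of decisions in which one missing action forfeits a hidden reward. A combination lock does not work, because a few samples reveal its wrong actions, which can then be discarded for free. A complete $n$-ary tree hides the right actions, but its size is exponential in its depth. In Section~\ref{sec:quiz}, we replace the history stored in the tree by a random checksum. The checksum detects wrong actions without revealing which action is right.

\subsection*{Related Work}

Retention first appeared in streaming bandits, as the arm trapping problem of~\cite{AW22}, and received its name in~\cite{HYZ24}. The bounds~\eqref{eq:bandit} are from~\cite{CHZ25}, whose lower bound was applied to gap-dependent regret in~\cite{YZZ25}. We take two ideas from~\cite{CHZ25}: discarding only within a random set of $n-m+1$ candidates, and combining the change-of-measure inequalities of all arms by convexity. That paper also studies the regret incurred during retention, which we do not consider.

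Sampling from a generative model of an MDP goes back to~\cite{KS99}. The rate $SnH^3/\eps^2$ was established in~\cite{AMK13}, and the range of $\eps$ in which a policy can be learned at this rate was extended in~\cite{SWW18,AKY20,LWCC20}. The self-looping states in our instances are a variant of those in the lower bound of~\cite{AMK13}. These results concern the full learning problem and give no lower bound for $m$ close to $n$.

Eliminating actions is a classical step in planning~\cite{Mac67} and in learning~\cite{EMM06}. There, an action is removed after it has been certified to be suboptimal, and no quota has to be met. Reducing the action space by grouping similar actions is studied in~\cite{LJS23}. We know of no earlier minimax bounds for retaining a prescribed number of actions per state.

Our constructions use three standard tools: the second-moment argument for planar Kakeya sets over finite fields~\cite{Wol99}, verification by random linear combinations~\cite{Fre77}, and the probabilistic construction of expanders~\cite{Pin73}.

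\section{Notation and Preliminaries}

We assume $1\leq m<n$ and write $[n]=\{1,\dots,n\}$, $k=n-m$ and $\omega=\min\{1,pH\}$. Fix a prime $q$ with $n\leq q\leq2n$, and regard $[n]$ as a subset of $\F$. Put $\kappa=k/q$, so that $p/2\leq\kappa\leq p$. Let $\fd(x,y)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $y$.

\begin{fact}\label{fact:kl}
\begin{enumerate}[(a)]
\item $\fd$ is jointly convex, and $\fd(x',y')\geq\fd(x,y)$ if $x'\geq x\geq y\geq y'$.
\item $\fd(x,y)\leq\frac{(x-y)^2}{y(1-y)}$.
\item $\fd(\rho,\rho/\Lambda)\geq\frac\rho4\log\Lambda$ for $\rho\in(0,1]$ and $\Lambda\geq2$.
\end{enumerate}
\end{fact}
\begin{proof}
Parts (a) and (b) are standard. For (c), apply $x\log(x/y)\geq x-y$ to the second term of the divergence to get $\fd(\rho,\rho/\Lambda)\geq\rho(\log\Lambda-1+1/\Lambda)$. The function $\frac34\log\Lambda-1+1/\Lambda$ is positive at $\Lambda=2$ and increasing afterwards.
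\end{proof}

The next fact says that if we pick $k$ lines in each of $q$ directions of the plane, then their overlap cannot concentrate on a small set of points.

\begin{fact}\label{fact:lines}
Let $W\subseteq\F$ with $|W|\geq q/2$. For each $g\in\F$, let $U_g\subseteq\F$ have size $k$, and define
\[
h(\theta)=\frac1q\,\big|\{g\in\F:\theta_1+g\theta_2\in U_g\}\big|.
\]
Then $h(\theta)\geq\kappa/2$ for at least a $1/12$ fraction of the points $\theta\in\F\times W$.
\end{fact}
\begin{proof}
Let $\theta$ be uniform on $\F\times W$. Each $\theta_1+g\theta_2$ is uniform on $\F$, so $\E h=\kappa$. For $g\neq g'$, the values $\theta_1+g\theta_2$ and $\theta_1+g'\theta_2$ determine $\theta$. They therefore lie in $U_g$ and $U_{g'}$ simultaneously with probability at most $k^2/(q|W|)\leq2\kappa^2$. Hence $\E h^2\leq\kappa/q+2\kappa^2\leq3\kappa^2$. The Paley--Zygmund inequality gives $\Pr[h\geq\kappa/2]\geq(\E h)^2/(4\E h^2)\geq1/12$.
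\end{proof}

\subsection{Markov Decision Processes}

Every state has action set $[n]$. Each pair $(s,a)$ has an unknown joint distribution of a reward $R\in[0,1]$ and a next state $s'$. A \emph{sample} is an independent draw from the distribution of a pair chosen by the algorithm. Algorithms may be randomized and adaptive, and their number of samples $T$ is an almost surely finite stopping time.

The value $V^\pi(s)$ is the expectation of $\sum_{t\geq0}\gamma^tR_t$ when the policy $\pi$ starts at $s$. Let $V^*=\max_\pi V^\pi\in[0,H]$ and $Q^*(s,a)=\E[R+\gamma V^*(s')]$. A deterministic stationary policy $\pi^*$ attains $V^*$ at all states. Treating each pair as an arm, we can use the usual change-of-measure inequality.

\begin{proposition}[\cite{KCG16}, Lemma 1]\label{prop:kcg}
Suppose two instances differ at only one pair, where their distributions $\nu$ and $\nu'$ are mutually absolutely continuous. Let $N$ be the number of samples of that pair. For every event $\mathcal E$ determined by the output of the algorithm,
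\[
\E_\nu[N]\cdot\mathrm{KL}(\nu,\nu')\geq\fd\big(\Pr\nolimits_\nu[\mathcal E],\Pr\nolimits_{\nu'}[\mathcal E]\big).
\]
\end{proposition}

\subsection{Best Policy Identification}

\begin{proposition}[\cite{LWCC20}, Theorem 1]\label{prop:policy}
For $0<\xi\leq H$ and $0<\delta\leq1/2$, there is an algorithm that takes $O\big(\frac{H^3}{\xi^2}\log\frac{SnH}{\xi\delta}\big)$ samples of each pair and returns a deterministic stationary policy $\hat\pi$ such that $\|V^*-V^{\hat\pi}\|_\infty\leq\xi$ with probability at least $1-\delta$.
\end{proposition}

The cited theorem assumes known mean rewards. To remove this assumption, first estimate them within $\xi/(4H)$, using $O(H^2\xi^{-2}\log(Sn/\delta))$ separate samples per pair. This changes the value of each policy by at most $\xi/4$. Then apply the theorem with accuracy $\xi/2$, allowing failure probability $\delta/2$ in each step.

\subsection{Best Arm Retention in MDPs}\label{sec:def}

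A \emph{selection} $A$ assigns a set $A(s)\subseteq[n]$ of size $m$ to every state. Let $V^A$ be the optimal value among policies that use only the selected actions. The \emph{gap} at $s$ is
\[
\Delta_A(s)=V^*(s)-V^A(s).
\]
An algorithm solves $(\eps,\delta)$-BAR if its output satisfies $\Pr[\Delta_A(s)\geq\eps]\leq\delta$ for every MDP and every state $s$. It solves $r$-BAR if $\E\Delta_A(s)\leq r$ for every MDP and every $s$. The sample complexity is the infimum, over such algorithms, of the worst-case value of $\E T$. With $S=1$ and $\gamma=0$, these are the problems of~\cite{CHZ25}.

\section{$(\eps,\delta)$-BAR in MDPs}

We first give an algorithm that serves both criteria. We then reduce lower bounds to a combinatorial property of the transitions and prove Theorem~\ref{thm:pac}.

\subsection{Upper Bound for $(\eps,\delta)$-BAR}

Algorithm~\ref{alg} draws $k+1$ candidates in each state and discards all but one of them. Unlike in a bandit, ranking the candidates requires information about the other actions.

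\begin{algorithm}[ht]
\caption{\textsc{Retain}$(\xi,\delta)$}\label{alg}
\begin{algorithmic}[1]
\State For every state $s$, draw a uniformly random set $B(s)\subseteq[n]$ of size $k+1$.
\If{$\gamma\geq1/2$}
\State Compute $\hat\pi$ by Proposition~\ref{prop:policy}.
\State Let $b(s)=\hat\pi(s)$ if $\hat\pi(s)\in B(s)$, and let $b(s)\in B(s)$ be arbitrary otherwise.
\Else
\State If $\gamma\leq\xi/16$, let $\widehat V=0$. Otherwise, sample each pair $N_1$ times and let $\widehat V$ be the optimal value of the empirical MDP.
\State Take $N_2$ fresh samples of each pair $(s,a)$ with $a\in B(s)$.
\State Let $b(s)\in B(s)$ maximize the empirical mean of $R+\gamma\widehat V(s')$.
\EndIf
\State \Return the selection $A(s)=([n]\setminus B(s))\cup\{b(s)\}$.
\end{algorithmic}
\end{algorithm}

Here $N_1=\lceil C\gamma^2\xi^{-2}\log(Sn/\delta)\rceil$ and $N_2=\lceil C\xi^{-2}\log(Sn/\delta)\rceil$, for a large universal constant $C$.

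\begin{lemma}\label{lem:alg}
For $0<\xi\leq H$ and $0<\delta\leq1/2$, Algorithm~\ref{alg} achieves $\|\Delta_A\|_\infty\leq\xi$ with probability at least $1-\delta$. Its number of samples is
\[
O\left(\frac{Sn}{\xi^2}\big(p+\gamma^2H^3\big)\log\frac{SnH}{\xi\delta}\right).
\]
\end{lemma}
\begin{proof}
If $\gamma\geq1/2$, all actions of $\hat\pi$ are retained, and both claims follow from Proposition~\ref{prop:policy}.

Let $\gamma<1/2$, so that $H<2$. We first show that $\gamma\|\widehat V-V^*\|_\infty\leq\xi/8$ with probability $1-\delta/2$. This is immediate if $\gamma\leq\xi/16$. Otherwise, let $\widehat{\mathcal T}$ be the Bellman optimality operator of the empirical MDP. It is a $\gamma$-contraction with fixed point $\widehat V$, so
\[
\|\widehat V-V^*\|_\infty\leq2\|\widehat{\mathcal T}V^*-V^*\|_\infty.
\]
Apply Hoeffding's inequality to $R+\gamma V^*(s')\in[0,2]$ at every pair. With probability $1-\delta/2$, it gives $\|\widehat{\mathcal T}V^*-V^*\|_\infty\leq\xi/(16\gamma)$, as needed.

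Given $\widehat V$, with probability $1-\delta/2$ every empirical mean of $R+\gamma\widehat V(s')$ is within $\xi/8$ of its expectation. On both events, these means are within $\xi/4$ of $Q^*(s,a)$. Every $A(s)$ then contains an action $a$ with $Q^*(s,a)\geq V^*(s)-\xi/2$, and playing these actions loses at most $H\xi/2\leq\xi$.

The algorithm takes $S(k+1)N_2$ samples, plus $SnN_1$ if $\gamma>\xi/16$. Since $k+1\leq2np$, the stated bound follows.
\end{proof}

Taking $\xi=\eps/2$ proves the upper bound of Theorem~\ref{thm:pac}.

\subsection{Lower Bounds}\label{sec:lb}

Each of our instances consists of a known routing network followed by many small bandits. A \emph{network} of depth $d\geq0$ has layers of states $X_0,\dots,X_d$. For $i<d$, each action in $X_i$ gives reward $0$ and leads to a state of $X_{i+1}$, possibly at random. The states in $X_0$ are \emph{entrances}, and those in $Y=X_d$ are \emph{exits}. We write $M=|Y|$ and require the network to have at most $19M$ states.

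Let $u(x,y)$ be the largest probability with which a policy can reach the exit $y$ from the entrance $x$. Let $u^A(x,y)$ be the same quantity for policies restricted to the selection $A$. For $b\in[n]$, define the \emph{damage}
\[
\phi_A(x;y,b)=u(x,y)-u^A(x,y)\,\mathbf 1[b\in A(y)],
\qquad
\phi_A(y,b)=\frac1{|X_0|}\sum_{x\in X_0}\phi_A(x;y,b).
\]
It is the decrease in the probability of reaching $y$ and playing $b$ there.

\begin{definition}
A network is \emph{$(\alpha,\rho)$-fragile} if, for every selection $A$, at least a $\rho$ fraction of the pairs $(y,b)\in Y\times[n]$ satisfy $\phi_A(y,b)\geq\alpha$. It is \emph{$\sigma$-sharp} if $\phi_A(x;y,b)\in\{0,\sigma\}$ for all $A,x,y,b$.
\end{definition}

Suppose $S\geq20M$. Take $J=\lfloor S/(20M)\rfloor$ disjoint copies of the network, so that $JM\geq S/40$. Make the remaining states absorbing with reward $0$, and call one of them the sink. Fix $\eta\in(0,1/2]$ and let $\beta=1/(2H)$. We use the following instances.
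\begin{itemize}
\item In $\mathcal H_0$, every action at an exit \emph{fails} with probability $\beta$. A failure gives reward $0$ and leads to the sink. Otherwise the action gives reward $1$ and stays at the exit.
\item For $i=(j,y,b)\in I=[J]\times Y\times[n]$, the instance $\mathcal H_i$ is the same, except that action $b$ at exit $y$ of copy $j$ fails with probability $(1-\eta)\beta$.
\end{itemize}
We use subscripts $0$ and $i$ for probabilities and expectations in these instances. We write $\phi_A(i)$ for the damage $\phi_A(y,b)$ in copy $j$.

Repeating an action with failure probability $z$ has value $v(z)=\frac{1-z}{1-\gamma+\gamma z}$. For $z\leq\beta$, we have $-v'(z)=(1-\gamma+\gamma z)^{-2}\geq4H^2/9$. The advantage of the special action is therefore
\[
\Gamma:=v((1-\eta)\beta)-v(\beta)\geq\eta H/5.
\]
In $\mathcal H_i$, the restricted value of the special exit is $v(\beta)+\Gamma\,\mathbf 1[b\in A(y)]$, and every other exit has value $v(\beta)$. Every policy reaches an exit after exactly $d$ steps. Hence, at each entrance $x$ of copy $j$,
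\begin{equation}\label{eq:gap}
\Delta_A(x)=\gamma^d\,\Gamma\,\phi_A(x;y,b)\geq\frac{\gamma^d\eta H}{5}\,\phi_A(x;y,b).
\end{equation}

\begin{lemma}\label{lem:info}
Let the network be $(\alpha,\rho)$-fragile, and let $\Lambda\geq2$. If an algorithm satisfies $\frac1{|I|}\sum_{i\in I}\E_i\phi_A(i)\leq\alpha\rho/\Lambda$, then
\[
\E_0T\geq\frac{\rho JMnH}{8\eta^2}\log\Lambda.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E_i$ be the event $\phi_A(i)\geq\alpha$. By fragility, the average of $\Pr_0[\mathcal E_i]$ over $i\in I$ is at least $\rho$. By Markov's inequality, the average of $\Pr_i[\mathcal E_i]$ is at most $\rho/\Lambda$.

Let $T_i$ count the samples of the pair at which $\mathcal H_0$ and $\mathcal H_i$ differ. By Fact~\ref{fact:kl}(b), the divergence at this pair is $\fd(\beta,(1-\eta)\beta)\leq4\beta\eta^2=2\eta^2/H$. Since $\sum_iT_i\leq T$, Proposition~\ref{prop:kcg} and Fact~\ref{fact:kl}(a),(c) give
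\[
\frac{2\eta^2}{H}\cdot\frac{\E_0T}{JMn}
\geq\frac1{|I|}\sum_{i\in I}\fd\big(\Pr\nolimits_0[\mathcal E_i],\Pr\nolimits_i[\mathcal E_i]\big)
\geq\fd(\rho,\rho/\Lambda)\geq\frac\rho4\log\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pac}
Suppose there is a $\sigma$-sharp $(\alpha,\rho)$-fragile network of depth $d$ with $20M\leq S$. If $\eps\leq\sigma\gamma^dH/10$ and $\delta\leq\alpha\rho/(2\sigma)$, then the sample complexity of $(\eps,\delta)$-BAR is
\[
\Omega\left(\rho\,\sigma^2\gamma^{2d}\cdot\frac{SnH^3}{\eps^2}\log\frac{\alpha\rho}{\sigma\delta}\right).
\]
\end{lemma}
\begin{proof}
Take $\eta=5\eps/(\sigma\gamma^dH)\leq1/2$. By~\eqref{eq:gap}, nonzero damage at an entrance causes a gap of at least $\eps$ there. A correct algorithm thus has $\E_i\phi_A(i)\leq\sigma\delta$ for every $i$. Apply Lemma~\ref{lem:info} with $\Lambda=\alpha\rho/(\sigma\delta)$.
\end{proof}

\subsubsection{Bandits: Warm-up}

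The \emph{one-state network} has depth $0$ and a single exit $y$. Its damage is $\mathbf 1[b\notin A(y)]$, so it is $1$-sharp and $(1,p)$-fragile. For $\eps\leq H/10$ and $\delta\leq p/2$, Lemma~\ref{lem:pac} gives the lower bound
\begin{equation}\label{eq:warm}
\Omega\left(\frac{SnpH^3}{\eps^2}\log\frac p\delta\right).
\end{equation}
At $\gamma=0$, this is $S$ times the first bound in~\eqref{eq:bandit}. The factor $p$ comes from $\rho$, so we now look for networks in which $\rho$ is a constant.

\subsubsection{Lower Bound for $\gamma\geq1/2$}

The \emph{line network} is deterministic and has depth $2$. Its entrances are the elements $g\in\F$, and its exits are the points of $\F\times[n]$. Action $a$ at $g$ leads to an intermediate state $(g,a)$. From there, action $a'$ leads to the exit $(a-ga',a')$. There are $M=qn\leq2n^2$ exits and at most $3M$ states.

\begin{lemma}
The line network is $1$-sharp and $(p/4,1/12)$-fragile.
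\end{lemma}
\begin{proof}
Every deterministic network is $1$-sharp. Given $A$, let $U_g=[n]\setminus A(g)$. A path from $g$ to the exit $\theta$ exists exactly when $\theta_1+g\theta_2\in[n]$, and it must begin with that action. Thus $\phi_A(g;\theta,b)=1$ whenever $\theta_1+g\theta_2\in U_g$. It follows that $\phi_A(\theta,b)\geq h(\theta)$ for every $b$, where $h$ is as in Fact~\ref{fact:lines} with $W=[n]$. That fact and $\kappa/2\geq p/4$ finish the proof.
\end{proof}

For $\gamma\geq1/2$, $\eps\leq H/40$ and $\delta\leq p/96$, Lemma~\ref{lem:pac} now gives $\Omega(SnH^3\eps^{-2}\log(p/\delta))$. This proves Theorem~\ref{thm:pac} for $\gamma\geq1/2$.

\subsubsection{Lower Bound for $\gamma<1/2$}

Each layer costs a factor $\gamma^2$ in Lemma~\ref{lem:pac}, so for small $\gamma$ we need depth $1$. A \emph{partition network} has $M=nD\leq n^2$ exits and $M$ entrances. Each entrance $x$ has a partition of $Y$ into parts $Y_{x,1},\dots,Y_{x,n}$ of size $D$. Action $a$ at $x$ leads to a uniformly random exit in $Y_{x,a}$.

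\begin{lemma}\label{lem:partition}
Let $\rho_0=2^{-16}$. Some partition network is $\frac1D$-sharp and $(\frac p{8D},\rho_0)$-fragile.
\end{lemma}
\begin{proof}
Sharpness holds for any partitions, since $u(x,y)=1/D$ and $u^A(x,y)\in\{0,1/D\}$.

Choose the partitions independently and uniformly at random. Fix $K\subseteq Y$ with $|K|\leq\rho_0M$. Call a part \emph{heavy} if at least half of it lies in $K$, and call an entrance \emph{bad} if it has at least $k/2$ heavy parts. A given part is heavy with probability at most $2^D\rho_0^{D/2}=2^{-7D}$. By Markov's inequality, a given entrance is bad with probability at most $(2/p)2^{-7D}\leq2^{-5}$. At least half of the entrances are therefore bad with probability at most $2^M2^{-5M/2}$. There are at most $2^M$ sets $K$, and $2^{2M}2^{-5M/2}<1$. So we can fix partitions for which, for every such $K$, fewer than half of the entrances are bad.

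Given $A$, let $f(y)$ be the fraction of entrances at which the part containing $y$ belongs to a discarded action. Then $\phi_A(y,b)\geq f(y)/D$, so it suffices to show that $K=\{y:f(y)\geq p/8\}$ has more than $\rho_0M$ elements. Suppose it does not. Each entrance that is not bad discards more than $k/2$ parts that are not heavy. Hence
\[
\sum_{y\notin K}f(y)\geq\frac12\cdot\frac k2\cdot\frac D2=\frac{pM}8.
\]
This is impossible, because each of the at most $M$ terms is less than $p/8$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:pac}. Let $\gamma<1/2$, so that $1\leq H<2$. The term $p$ in the lower bound follows from~\eqref{eq:warm}. If $\gamma<\sqrt p$, the other term is at most $8p$, and we are done. If $\gamma\geq\sqrt p$, then the elementary inequality $D\sqrt p\leq2$ gives
\begin{equation}\label{eq:range}
\gamma/D\geq p/2.
\end{equation}
For $\eps,\delta\leq cp$, Lemma~\ref{lem:pac} therefore applies to the network of Lemma~\ref{lem:partition}, and it yields the term $\gamma^2H^3/D^2$.

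\section{$r$-BAR in MDPs}

Under the expected-gap criterion, the learner gains from the fact that an optimal trajectory may never need a discarded action. We quantify this gain and then show that no algorithm gains more.

\subsection{Sample Complexity for $r$-BAR}

\subsubsection{Exploration Algorithm for $r$-BAR}

\begin{theorem}[Part of Theorem~\ref{thm:r}]\label{thm:r-ub}
For $r\leq\omega H$, Algorithm~\ref{alg} with $\xi=r/(4\omega)$ and $\delta=r/(2H)$ solves $r$-BAR. Its number of samples is
\[
O\left(\frac{Sn\omega^2}{r^2}\big(p+\gamma^2H^3\big)\log\frac{SnH}r\right).
\]
\end{theorem}
\begin{proof}
The number of samples follows from Lemma~\ref{lem:alg}. Let $Z=\{s:\pi^*(s)\in B(s)\}$. Each state belongs to $Z$ with probability $(k+1)/n\leq2p$, and $\pi^*(s)$ is retained whenever $s\notin Z$.

Fix a state $s_0$. Let $s_0,s_1,\dots$ be a trajectory of $\pi^*$, independent of the algorithm, and let $\tau$ be the time of its first visit to $Z$. We interpret $\gamma^\tau$ as $0$ if there is no visit. A restricted policy can follow $\pi^*$ until time $\tau$ and then play optimally within $A$. Therefore
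\[
\Delta_A(s_0)\leq\|\Delta_A\|_\infty\cdot\E[\gamma^\tau\mid Z].
\]
Moreover,
\begin{equation}\label{eq:hit}
\E\gamma^\tau\leq\min\Big\{1,\ \sum_{t\geq0}\gamma^t\Pr[s_t\in Z]\Big\}\leq2\omega.
\end{equation}
We always have $\|\Delta_A\|_\infty\leq H$, and $\|\Delta_A\|_\infty\leq\xi$ except with probability $\delta$. Thus $\E\Delta_A(s_0)\leq2\omega\xi+\delta H=r$.
\end{proof}

The same argument shows that choosing $b(s)$ without any samples gives expected gap at most $2\omega H$.

\subsubsection{Lower Bound of Theorem~\ref{thm:r}}

For this criterion the network does not have to be sharp.

\begin{lemma}\label{lem:r}
Suppose there is an $(\alpha,\rho)$-fragile network of depth $d$ with $20M\leq S$. If $r\leq\alpha\rho\gamma^dH/20$, then the sample complexity of $r$-BAR is
\[
\Omega\left(\rho^3\alpha^2\gamma^{2d}\cdot\frac{SnH^3}{r^2}\right).
\]
\end{lemma}
\begin{proof}
Take $\eta=10r/(\alpha\rho\gamma^dH)\leq1/2$. By~\eqref{eq:gap}, a correct algorithm has $\E_i\phi_A(i)\leq5r/(\gamma^d\eta H)=\alpha\rho/2$ for every $i$. Apply Lemma~\ref{lem:info} with $\Lambda=2$.
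\end{proof}

First let $\gamma<1/2$, so that $H<2$ and $\omega\leq2p$. The one-state network gives $\Omega(Snp^3/r^2)$, which suffices if $\gamma<\sqrt p$. If $\gamma\geq\sqrt p$, then~\eqref{eq:range} and $r\leq cp^2$ allow us to use the network of Lemma~\ref{lem:partition}. It gives $\Omega(Sn\gamma^2p^2/(Dr)^2)$, as required.

For $\gamma\geq1/2$, we need a network whose fragility grows with its depth while its size stays polynomial in $n$.

\begin{lemma}\label{lem:quiz}
For every integer $L$ with $1\leq L\leq\max\{1,\frac1{2p}\}$, there is a $(\frac{pL}{288},\frac1{24})$-fragile network of depth $L+16$ with $q^8$ exits.
\end{lemma}

We prove this in Section~\ref{sec:quiz}. To apply it, take $L=\max\{1,\lfloor\min\{H,\frac1{2p}\}\rfloor\}$. Then $pL\geq\omega/4$ and $L\leq H$. Since $H\geq2$,
\[
\gamma^{L+16}\geq(1-1/H)^H\,2^{-16}\geq2^{-18}.
\]
For $S\geq20(2n)^8$ and $r\leq c\omega H$, Lemma~\ref{lem:r} gives $\Omega(SnH^3\omega^2/r^2)$. This completes the proof of Theorem~\ref{thm:r}.

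\subsection{Proof of Lemma~\ref{lem:quiz}}\label{sec:quiz}

A policy that wants to reach a particular exit will have to answer $L$ random questions about a point $\theta\in\F^2$ associated with that exit. The state holds a polynomial that serves as a checksum. A correct answer preserves its value at $\theta$, and a wrong answer makes that value uniformly random.

\subsubsection{The Network}

Partition $\F$ into $n$ classes $C_1,\dots,C_n$, each of size one or two. A policy can \emph{choose an element} of $\F$ in two deterministic steps: its first action names a class, and its second action names a member of that class. In the second step, we fix any map from the $n\geq2$ actions onto the class.

Let $\mathcal P$ be the space of formal polynomials of degree at most $2$ in two variables over $\F$, so that $|\mathcal P|=q^6$. For $g\in\F$ and $a\in[n]$, define $G_{g,a}\in\mathcal P$ by
\[
G_{g,a}(\theta)=\prod_{\zeta\in C_a}(\theta_1+g\theta_2-\zeta).
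\]
For given $g$ and $\theta$, exactly one action $a$ has $G_{g,a}(\theta)=0$, namely the one whose class contains $\theta_1+g\theta_2$. We call it the \emph{correct answer} to $g$ for $\theta$.

The entrances are the polynomials $F_0\in\mathcal P$. The network has four stages.
\begin{enumerate}
\item The policy chooses a shift $w\in\F$, and we set $F_1=F_0+w$.
\item There are $L$ rounds of one step each. In round $i$ the state is $(i,F_i,g_i)$, where the transition into the round draws $g_i$ uniformly from $\F$. After action $a$, the transition draws $\lambda_i$ uniformly from $\F$ and sets
\[
F_{i+1}=F_i+\lambda_iG_{g_i,a}.
\]
All these draws are independent.
\item The policy chooses $\theta'\in\F^2$. The state becomes $(\theta',F_{L+1}(\theta'))$, and the polynomial is forgotten.
\item The policy chooses $z\in\F^5$ and arrives at the exit $(\theta',F_{L+1}(\theta'),z)$.
\end{enumerate}
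The last stage only serves to make the exits a constant fraction of the states.

The depth is $2+L+4+10=L+16$, and there are $M=q^8$ exits. The assumption on $L$ implies
\begin{equation}\label{eq:L}
L\leq q/2\qquad\text{and}\qquad\kappa L\leq1.
\end{equation}
The rounds of the second stage have $Lq^7\leq q^8$ states in total. Each of the other $17$ layers has at most $q^8$ states. The network therefore has at most $18M$ states.

\subsubsection{Fragility}

Fix a selection $A$, and consider an exit $y=(\theta,t,z)$. Let the entrance $F_0$ be uniform. The \emph{honest run} for $(\theta,t)$ ignores $A$, chooses the shift $w=t-F_0(\theta)$, and always gives the correct answer for $\theta$. It has $F_i(\theta)=t$ for all $i$, so it can go on to $y$. Hence $u(x,y)=1$ for every entrance $x$.

Say that the honest run is \emph{blocked} in round $i$ if its answer in that round is discarded by $A$. Let $\psi(\theta,t)$ be the probability that it is blocked in some round. We first show that other policies can make up for at most half of this probability.

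\begin{lemma}\label{lem:recover}
For every exit $y=(\theta,t,z)$ and every $b\in[n]$, we have $\phi_A(y,b)\geq\psi(\theta,t)/2$.
\end{lemma}
\begin{proof}
Run any policy restricted to $A$ with the same $F_0$, $g_i$ and $\lambda_i$ as the honest run. In this proof, $F_i$ denotes the polynomials of the restricted run. Let $\mathcal W$ be the event that the policy chooses a wrong shift or gives a wrong answer. Outside $\mathcal W$, the two runs coincide throughout the second stage, so the honest run is not blocked. Thus $\Pr[\mathcal W]\geq\psi(\theta,t)$.

Suppose that $\mathcal W$ occurs and the policy still reaches $y$, so that $F_{L+1}(\theta)=t$. Correct answers preserve the value at $\theta$, so they cannot repair a wrong shift. The policy must therefore have given a wrong answer, and the last round $i$ in which it did so satisfies $F_{i+1}(\theta)=t$.

Given any history ending with a wrong answer $a$ in round $i$, we have $G_{g_i,a}(\theta)\neq0$, so $F_{i+1}(\theta)$ is uniform on $\F$. By~\eqref{eq:L},
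\[
\Pr[\mathcal W\text{ and the policy reaches }y]
\leq\sum_{i=1}^L\frac{\Pr[\text{wrong answer in round }i]}q
\leq\frac Lq\Pr[\mathcal W]\leq\frac12\Pr[\mathcal W].
\]
Every restricted policy thus misses $y$ with probability at least $\psi(\theta,t)/2$.
\end{proof}

It remains to show that $A$ cannot confine the blocking to a few pairs $(\theta,t)$.

\begin{lemma}\label{lem:block}
At least a $1/24$ fraction of the pairs $(\theta,t)\in\F^2\times\F$ satisfy $\psi(\theta,t)\geq\kappa L/72$.
\end{lemma}
\begin{proof}
For each state $(i,F,g)$, form a set $U_{i,F,g}\subseteq\F$ of size $k$ by taking one element from the class of each discarded action. Let
\[
h_{i,F}(\theta)=\frac1q\,\big|\{g\in\F:\theta_1+g\theta_2\in U_{i,F,g}\}\big|.
\]
Call round $i$ of the honest run \emph{dangerous} if $h_{i,F_i}(\theta)\geq\kappa/2$. This is determined before $g_i$ is drawn. Given the history up to that moment, a dangerous round is blocked with probability at least $\kappa/2$.

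Let $(\theta,t)$ be uniform. We claim that in the honest run, each $F_i$ is independent of $\theta$. Condition on $\theta$. The nonconstant coefficients of $F_1=F_0-F_0(\theta)+t$ are those of $F_0$, and the uniform $t$ makes its constant coefficient uniform and independent of them. So $F_1$ is uniform on $\mathcal P$. The difference $F_i-F_1$ depends only on $\theta$ and on $g_j,\lambda_j$ for $j<i$, so it is independent of $F_1$. Hence $F_i$ is uniform on $\mathcal P$ for every $\theta$, which proves the claim.

We may therefore condition on $F_i$ and apply Fact~\ref{fact:lines} with $W=\F$. It shows that each round is dangerous with probability at least $1/12$. Let $\mu(\theta,t)\in[0,1]$ be the expected fraction of dangerous rounds given $(\theta,t)$. Its average is at least $1/12$, so $\mu(\theta,t)\geq1/24$ for at least a $1/24$ fraction of the pairs.

Fix such a pair, and abbreviate $\psi=\psi(\theta,t)$ and $\mu=\mu(\theta,t)$. Decomposing according to the first blocked round,
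\begin{align*}
\psi&\geq\frac\kappa2\sum_{i=1}^L\Pr[\text{round $i$ is dangerous and no earlier round is blocked}]\\
&\geq\frac\kappa2\sum_{i=1}^L\big(\Pr[\text{round $i$ is dangerous}]-\psi\big)
=\frac{\kappa L}2(\mu-\psi).
\end{align*}
Since $\kappa L\leq1$ by~\eqref{eq:L}, this gives $\psi\geq\kappa L\mu/3\geq\kappa L/72$.
\end{proof}

By Lemmas~\ref{lem:recover} and~\ref{lem:block}, at least a $1/24$ fraction of the pairs $(y,b)$ have damage at least $\kappa L/144\geq pL/288$. This proves Lemma~\ref{lem:quiz}.

\begin{remark}
The lower bound of Theorem~\ref{thm:r} holds even if the gap only has to be small on average over a known initial distribution. Take the uniform distribution on the entrances of all $J$ copies. Suppose an algorithm achieves average expected gap $r$ with at most $T^*$ expected samples on every instance.

Let $\Pi$ be the distribution on one-copy instances that gives mass $1/2$ to $\mathcal H_0$ and spreads the rest evenly over the $\mathcal H_i$. Given a one-copy input, put it in a uniformly random position and simulate the other $J-1$ copies, drawn independently from $\Pi$. If the input also has distribution $\Pi$, its position is independent of the combined instance. It then receives at most $T^*/J$ samples and has average gap at most $r$, both in expectation.

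We obtain a one-copy algorithm that takes at most $2T^*/J$ expected samples on $\mathcal H_0$ and has average gap at most $2r$ over the $\mathcal H_i$. Lemma~\ref{lem:info} uses only these two quantities. The proof of Lemma~\ref{lem:r}, with one copy and $2r$ in place of $r$, thus gives the same bound on $T^*$ up to a constant.
\end{remark}

\subsection{Difference between Bandits and MDPs}

The factor $\rho^3\alpha^2$ in Lemma~\ref{lem:r} shows how the cubic law is lost. The one-state network and the line network both have $\alpha\rho=\Theta(p)$. In the first, the damage falls on a fraction $p$ of the arms, and the learner only needs to examine about that many. In the second, every selection puts a constant fraction of the exits at risk. This removes one factor of $p$. The checksum network then raises $\alpha$ to order $\min\{1,pH\}$, which removes the other two factors once $H\geq1/p$.

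The last effect needs many states. Since $Z$ is nonempty with probability at most $2pS$, we can replace $\omega$ by $\min\{1,pH,pS\}$ in~\eqref{eq:hit}, and hence in Theorem~\ref{thm:r-ub}. For $m=n-1$ and $H\geq n$, the formula in Theorem~\ref{thm:r} therefore fails when $S$ is polynomially smaller than $n$. Some polynomial condition on $S$ is thus necessary, although we have not optimized the exponent $8$.

\section{Conclusion and Future Work}

We determined the sample complexity of both forms of BAR in discounted MDPs, up to logarithmic factors, when $S$ is at least a fixed polynomial in $n$. The bandit rates remain valid for $\gamma\lesssim\sqrt p$. The PAC saving is gone at $\gamma=1/2$, and the expected-gap saving is gone at $H\approx1/p$.

The exact logarithmic factors and the complexity for smaller $S$ remain open. It would also be useful to understand a pooled capacity, in which $Sm$ state-action pairs are retained in total. Our lower bounds use the requirement that every state give up $n-m$ actions, so they do not apply to that model.

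\end{document}
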